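# Multiple Matroid Base Blocker Problem: Fault-tolerant base packing, integrality gap and approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ matroids of total rank $n$ on a set $V$ of $N$ elements, the Multiple Matroid Base Blocker Problem (MMBBP) asks for a partition $V_1,\dots,V_m$ of $V$ maximizing the least number of deletions after which some $V_i$ fails to span its matroid. Its transversal case is the Multiple Bipartite Complete Matching Vertex Blocker Problem of Laroche et al.

We prove a fault-tolerant version of Edmonds' base packing theorem. Suppose that Edmonds' condition holds with a fraction $\varepsilon$ of the elements to spare, and that a fractional partition gives weight at least $K$ to every cocircuit. Then some partition has value $\Omega(\varepsilon^5K/\log^7N)$. A loss of order $\log N$ and a loss of order $1/\varepsilon$ are each unavoidable. This is an existence result, proved with a fixed point theorem.

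For every instance admitting disjoint bases, we also show that the natural linear relaxation has integrality gap $O(n^{3/4}\log^2N)$, and constant gap when its value is linear in $N$. Finally, we give a randomized polynomial-time $O(mn^{3/4}\log^2N)$-approximation.

*Keywords:* blocker problem, matroid, base packing, cogirth, integrality gap, randomized rounding

## 1. Introduction

A blocker problem measures how many failures a system can absorb. When several systems share one pool of resources, a design question comes first: how should the pool be divided so that the weakest system is as strong as possible?

Laroche, Marchetti, Martin, Nagih and Róka [11] posed this question for staff planning. In their *Multiple Bipartite Complete Matching Vertex Blocker Problem* (MBCMVBP), workers are distributed among $m$ shifts. Each shift must still cover its jobs by a matching after any $k$ absences, and $k$ is to be maximized. They proved NP-hardness for two shifts and solved a natural formulation by Branch-and-Cut. They gave no guarantee relating the relaxation to the optimum.

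The sets of workers able to staff a shift are the spanning sets of a matroid. The same is true if only a prescribed number of jobs must be covered, if workers are routed to jobs through a network, or if they store symbols of a linear code. For $k=0$, all these problems are solved by Edmonds' base packing theorem [4]. We ask how much fault tolerance can be added to that theorem.

*Our contributions.* Let $N$ be the number of workers and $n$ the sum of the ranks. The matroids are arbitrary and may differ from shift to shift.

1. If Edmonds' condition holds with any fixed fraction of the workers to spare, then the best partition is within a polylogarithmic factor of the fractional bound (Theorem 3). The proof is not algorithmic.
2. If disjoint bases exist, the natural formulation has gap $O(n^{3/4}\log^2N)$, and constant gap when its value is $\Omega(N)$. There is also a randomized $O(mn^{3/4}\log^2N)$-approximation (Corollary 1). This holds although evaluating a given partition is NP-hard, since it includes computing the minimum distance of a code [17].
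3. If every subcode of a linear code has rate at most $(1-\varepsilon)/m$ on its support, then the code splits into $m$ punctured codes of full dimension. For fixed $\varepsilon$ and $m$, their distance drops by only a polylogarithmic factor, and a linear distance stays linear (Corollary 2).

With barely more than $n$ workers, a random partition need not span at all. One can instead choose disjoint bases and then distribute the spare workers. But the spare workers depend on the bases, and may avoid exactly the cocircuits that need them. We break this dependence by building the bases in an order in which each decision to keep a spare worker is a fresh coin toss.

*Related work.* Blocking a matching of prescribed size was studied by Zenklusen [18]. Fault-tolerant bases of a single matroid were introduced by Bentert, Fomin, Golovach and Morelle [2], who consider their parameterized complexity.

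The closest positive results come from sampling. Karger's theorem [8] and its refinements for matroid quotients [14] and codes [10] apply when each part receives logarithmically many bases' worth of elements. Reis and Rothvoss [15] remove the logarithm for weighted $\ell_1$ sparsifiers. Oveis Gharan and Sahami [13] select one set of $N/2+O(\sqrt{Nr})$ coordinates that keeps half the distance of a binary code of dimension $r$. None of these results gives a partition close to Edmonds' threshold, where an average part has only $1+O(\varepsilon)$ bases' worth of elements.

Balasubramanian, Kalyanasundaram and Velauthapillai [1] round a fractional matroid intersection while nearly preserving the weights of disjoint color classes. Here the cocircuits overlap and may be exponentially many. We know of no earlier sublinear bound on the gap for arbitrary matroids.

Several ingredients are borrowed. Counting cocircuits through a base is standard in sampling arguments [8, 14]. Our levels come from weight splitting [6]. Deferring coin tosses along a greedy scan is an idea of Karger, Klein and Tarjan [9]. Lemma 6 is proved by Marton's coupling method [12].

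*Organization of the paper.* Section 2 fixes the notation. Section 3 defines the problem, states the results and gives lower bounds. Section 4 develops the rounding procedure and proves the algorithmic results. Section 5 proves the polylogarithmic bound, and Section 6 lists open questions.

## 2. Basic notions and definitions

*Matroids.* We follow [16]. A cocircuit is the complement of a hyperplane, and a set is spanning exactly when it meets every cocircuit. Algorithms access matroids through independence oracles.

*Shifts.* Let $\mathcal M_1,\dots,\mathcal M_m$ be matroids of positive rank on a set $V$ of $N\ge2$ *workers*, with rank functions $r_i$. Put $n=\sum_i r_i(V)$ and
$$\rho_i(X)=r_i(V)-r_i(V\setminus X).$$
Let $\mathcal M$ be their direct sum on $E=V\times\{1,\dots,m\}$, with rank function $r$ and closure $\operatorname{cl}$. From now on, *cocircuit* means a cocircuit of $\mathcal M$. Each cocircuit lies in one set $V\times\{i\}$.

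*Rosters.* Write $E_v=\{v\}\times\{1,\dots,m\}$ and $E(X)=\bigcup_{v\in X}E_v$. For $T\subseteq E$, let $V(T)$ be the set of workers appearing in $T$. We identify a partition of $V$ with a set $T$ containing exactly one element of each $E_v$. A *roster* is a base containing at most one element of each $E_v$.

We use the following consequences of the polymatroid intersection and matroid union theorems [16, Chapters 41, 42 and 46].

**Theorem 1.** *Let $\mathcal N$ be a matroid of rank $n$ on $E$, and let $0\le u\le1$.*

*(a) The base polytope of $\mathcal N$ contains a point $y$ with $y(E_v)\le u$ for all $v$ if and only if $n-r_{\mathcal N}(E(V\setminus X))\le u|X|$ for all $X\subseteq V$.*

*(b) Every such point is a convex combination of rosters of $\mathcal N$.*

*(c) If $\mathcal N$ has a roster, the sets $V(B)$, for $B$ a roster, are the bases of a matroid on $V$.*

Thus $\mathcal M$ has a roster exactly when $\sum_i\rho_i(X)\le|X|$ for all $X$. This is *Edmonds' condition*, and we assume it throughout.

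**Theorem 2 ([3]).** *Given a point $z$ in the base polytope of a matroid on $V$, one can sample in polynomial time a base $W$ such that $\Pr[X\subseteq W]\le\prod_{v\in X}z_v$ for all $X\subseteq V$.*

## 3. Multiple Matroid Base Blocker Problem (MMBBP)

**Definition 1 (MMBBP).** The value of a partition $T$ is $\beta(T)=\min_C|C\cap T|$, taken over all cocircuits $C$. The MMBBP asks for a partition of maximum value, denoted by $\beta^*$.

So $\beta(T)$ is the least number of absences that leaves some shift unspanned. If $\mathcal M_i$ is the transversal matroid of the jobs of shift $i$, then $\beta^*-1$ is the optimal surplus of the MBCMVBP.

### 3.1. Natural formulation

Let $k^*$ be the optimal value of the linear program
$$
\begin{aligned}
\max\ &k\\
&\textstyle\sum_i x^i_v=1,\quad x^i_v\ge0 &&\text{for all }v,i,\\
&x^i(X)\ge\rho_i(X)+k &&\text{for all }i\text{ and all }X\subseteq V\text{ with }\rho_i(X)\ge1.
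\end{aligned}\tag{P}
$$
For an integer $k\ge0$, its integer solutions are the partitions of value at least $k+1$. Indeed, such a partition still spans shift $i$ after $k$ workers of $X$ are removed from it, and the converse follows by taking for $X$ a cocircuit of $\mathcal M_i$. Hence $\beta^*\le k^*+1$, and we call $(k^*+1)/\beta^*$ the *integrality gap*. For transversal matroids, the deficiency form of Hall's theorem shows that (P) is the relaxation of the natural formulation of [11].

Two separate properties will drive the rounding.

**Definition 2.** An instance has *reserve* $\varepsilon\in(0,1)$ if
$$\sum_i\rho_i(X)\le(1-\varepsilon)|X|\qquad\text{for all }X\subseteq V.$$
For $K>0$, a *fractional $K$-cover* is a vector $x\ge0$ on $E$ with $x(E_v)=1$ for all $v$ and $x(C)\ge K$ for all cocircuits $C$.

Every partition $T$ is a fractional $\beta(T)$-cover, so the largest possible $K$ is an upper bound on $\beta^*$.

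**Proposition 1.** *Let $(x,k)$ be feasible for (P), with $k>0$. Then $x$ is a fractional $k$-cover, the instance has reserve $k/(n+k)$, and $n+k\le N$.*

*Proof.* The first claim is immediate. We have $x^i(X)\ge(1+k/n)\rho_i(X)$ for all $i$ and $X$, and summing over $i$ gives the reserve. Taking $X=V$ gives the last claim. □

### 3.2. Main results

**Theorem 3 (Fault-tolerant base packing).** *There is an absolute constant $c>0$ such that every instance with reserve $\varepsilon$ and a fractional $K$-cover satisfies*
$$\beta^*\ \ge\ c\,\frac{\varepsilon^5K}{\ln^7N}.$$

**Theorem 4.** *There is a randomized polynomial-time algorithm which, given an instance with reserve $\varepsilon$, a fractional $K$-cover and a number $\delta\in(0,1/2]$, returns a partition $T$ with $\beta(T)\ge1$. If $480\,\delta n\le\varepsilon K$ and an integer $j\in[1,N]$ satisfies*
$$5000\,j\ln^2(eN/j)\le\delta\varepsilon K,\tag{1}$$
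*then $\beta(T)\ge j$ with probability at least $1/2$.*

**Corollary 1.** *For every instance satisfying Edmonds' condition:*

*(a) the integrality gap is $O(n^{3/4}\log^2N)$;*

*(b) if $k^*\ge\alpha N$ with $\alpha>0$, the gap is bounded by a constant depending only on $\alpha$;*

*(c) a randomized polynomial-time algorithm returns, with probability at least $1/2$, a partition of value $\Omega\big(\beta^*/(mn^{3/4}\log^2N)\big)$.*

**Corollary 2.** *Consider a linear code of length $N$ and minimum distance $g$, over any field. Suppose that the dimension of every subcode is at most $(1-\varepsilon)/m$ times the size of its support. Then the coordinates can be partitioned into $m$ sets such that the projection onto each has full dimension and distance at least $c\,\varepsilon^5g/(m\ln^7N)$. If $g\ge\alpha N$, the distances can be made at least $c(\alpha,\varepsilon,m)N$, where $c(\alpha,\varepsilon,m)>0$.*

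### 3.3. Lower bounds

Elementary examples show that some loss is necessary. The first adapts a standard obstruction for domatic partitions [5].

**Proposition 2.** *There are arbitrarily large instances with two transversal matroids of each of the following kinds:*

*(a) reserve $1/2$, a fractional $\Omega(\log N)$-cover, and $\beta^*\le2$;*

*(b) reserve $\varepsilon\to0$, a fractional $1/(2\varepsilon)$-cover, and $\beta^*=2$;*

*(c) $k^*=\Omega(\sqrt n)$ and $\beta^*=1$.*

*Proof.* (a) Take a set $W$ of $2s-1$ workers. In each shift, create one job for each $s$-subset of $W$, adjacent to that subset and to two private workers. The private workers give reserve $1/2$. The vector $x=1/2$ is a fractional $s/2$-cover, and $s=\Omega(\log N)$. In any partition, some shift misses an $s$-subset of $W$, so one of its jobs has at most two neighbors.

(b) Take two uniform matroids of rank $s$ on $2s+2$ workers, with $\varepsilon=1/(s+1)$ and $x=1/2$.

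(c) Take a hub of $2k$ workers and $2k+1$ disjoint cycles. Each cycle has workers $v_1,\dots,v_{4k}$ and $4k$ jobs. Job $l$ is adjacent to $v_l$, $v_{l+1}$ (indices modulo $4k$) and the hub. It belongs to shift 1 if $l$ is odd, and to shift 2 otherwise. Each cycle has two extra jobs in shift 1, each with a private worker. One is also adjacent to all odd workers of the cycle, and the other to all even ones.

Assign the private workers to shift 1 and split all others equally. Then every nonempty set $U'$ of jobs of one shift sees weight at least $|U'|+k$, so $k^*\ge k=\Omega(\sqrt n)$.

Now take a partition with complete matchings. In some cycle no job is matched to the hub. Shift 1 then receives exactly the odd or exactly the even workers of that cycle, so one extra job has a single neighbor. □

## 4. The rounding procedure

Fix an instance with reserve $\varepsilon$, a fractional $K$-cover $x$ and an arbitrary roster $B$. For $v\in V(B)$, let $b_v$ be the element of $B$ in $E_v$. Put
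$$w=\varepsilon K,\qquad d=\lfloor2\varepsilon^{-1}\ln N\rfloor+2.$$

### 4.1. The plan

We first choose a second roster $B'$ whose unused workers are well spread. For $v\in V(B')$, let $e_v$ be the element of $B'$ in $E_v$. The workers of $Q=V\setminus V(B')$ are called *targets*. For each target $v$, independently, let $e_v=(v,i)$ with probability $x^i_v$. Define
$$R=\{v\in V(B):b_v\notin B'\},\qquad R'=\{v\in V(B'):e_v\notin B\},$$
and let $Z=R\setminus R'=Q\cap V(B)$.

**Lemma 1.** *In randomized polynomial time, one can choose $B'$ and levels $\lambda:V\to\{0,\dots,d-1\}$ such that*
$$b_v\in\operatorname{cl}\big((B\cap B')\cup\{e_u:u\in R',\ \lambda(u)<\lambda(v)\}\big)\qquad\text{for all }v\in R.\tag{2}$$
*Moreover, for each cocircuit $C$, the set $Q_C=\{v\in Q:e_v\in C\}$ satisfies $\Pr[|Q_C|\le w/6]\le e^{-w/8}$.*

*Proof.* Maximize $y(B)$ over the base polytope of $\mathcal M$, subject to $y(E_v)\le1-\varepsilon/2$ for all $v$. This program is feasible by Theorem 1(a). Let $y$ be optimal, with optimal multipliers $p_v\ge0$; both can be computed in polynomial time [7]. Then $y$ is a convex combination of maximum-weight bases for the weights
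$$\omega(e)=\mathbf 1_B(e)-p_v\qquad(e\in E_v),$$
and $p_v>0$ implies $y(E_v)=1-\varepsilon/2$.

For an integer $s\ge0$, let $X_s=\{v:p_v>s\}$ and $F=\{e:\omega(e)\ge-s\}$. Every maximum-weight base contains a base of $F$, so $y(E\setminus F)=n-r(F)$. Since $E(X_{s+1})\subseteq E\setminus F\subseteq E(X_s)$, we obtain
$$(1-\varepsilon/2)|X_{s+1}|\le n-r(F)\le\sum_i\rho_i(X_s)\le(1-\varepsilon)|X_s|.$$
Hence $|X_s|\le Ne^{-\varepsilon s/2}$ and $X_{d-1}=\emptyset$. Set $\lambda(v)=\lfloor p_v\rfloor$.

The maximum-weight bases are the bases of a matroid $\mathcal N$. By Theorem 1(b) and (c), the vector $(y(E_v))_v$ lies in the base polytope of the matroid formed by the worker sets of the rosters of $\mathcal N$. Sample $W$ by Theorem 2. By matroid intersection, find a roster $B'$ of $\mathcal N$ with $V(B')=W$.

Let $v\in R$. Every element of the fundamental circuit of $b_v$ in $B'$ has weight at least $1-p_v$. If such an element is $e_u$ with $u\in R'$, then $p_u\le p_v-1$. This proves (2).

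Finally, let $C=C_0\times\{i\}$. Expanding the product below and using Theorem 2,
$$\mathbb E\,2^{-|Q_C|}=\mathbb E\prod_{v\in C_0}\Big(1-\frac{x^i_v}2+\frac{x^i_v}2\mathbf 1_W(v)\Big)\le\prod_{v\in C_0}\Big(1-\frac{\varepsilon x^i_v}4\Big)\le e^{-w/4}.$$
Markov's inequality gives $\Pr[|Q_C|\le w/6]\le2^{w/6}e^{-w/4}\le e^{-w/8}$. □

We call $B'$, $\lambda$ and $(e_v)_{v\in V}$ the *plan*. Fix a total order $<$ on $V$ in which the levels are nondecreasing, and put $Y=\{e_v:v\notin V(B)\}$.

### 4.2. The sweep

Let $S$ contain each worker of $V(B)$ independently with probability $\delta$. These workers are *stopped*. Choose a processing order on $V(B)$, independently of $S$.

**Sweep.** Start with $T=Y$. For each $v\in V(B)$ in the processing order:

- if $b_v\in\operatorname{cl}(T)$ and $v\notin S$, add $e_v$ to $T$ and call $v$ *released*;
- otherwise, add $b_v$ to $T$.

Workers outside $V(B)$ also count as released. Once $v$ has been processed, $b_v$ lies in $\operatorname{cl}(T)$. So the final set $T$ is a partition with $\beta(T)\ge1$.

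Suppose that $j$ satisfies (1). Put $\Lambda=\ln(eN/j)$ and $a=\lceil48j\Lambda/\delta\rceil$, so that $j\le a\le49j\Lambda/\delta$ and $2a\le K$. Call a cocircuit *light* if $|C\cap B|\le2a$.

Every shift contains a cocircuit, so $m\le N/K$. Hence, for an integer $1\le s\le K$, the number of triples $(i,J,J')$ with $J,J'\subseteq V\times\{i\}$ and $|J|,|J'|\le s$ is at most
$$m(eN/s)^{2s}\le(eN/s)^{3s}.\tag{3}$$

**Lemma 2.** *There are at most $\exp(300j\Lambda^2/\delta)$ light cocircuits. With probability at least $1-e^{-3}$ over the plan, each of them satisfies $|Q_C|>w/6$.*

*Proof.* Let $C\subseteq V\times\{i\}$ be light and $J=C\cap B$. The hyperplane $E\setminus C$ is spanned by $B\setminus J$ and $|J|-1$ further elements of $V\times\{i\}$. So (3) bounds the number of light cocircuits by $e^{6a\Lambda}$. The second claim follows from Lemma 1 and a union bound, since $w/8\ge625j\Lambda^2/\delta$. □

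The next lemma shows that the stops take care of all other cocircuits, however many there are.

**Lemma 3.** *Fix the plan and the processing order. With probability at least $1-e^{-3}$ over $S$, every cocircuit $C$ with $|C\cap T|<j$ is light.*

*Proof.* Let $T_v$ be the value of $T$ just before $v$ is processed. Fix a triple $(i,J,J')$ with $|J|,|J'|\le j$. Say that $v$ is *marked* for this triple if
$$b_v\in\operatorname{cl}(T_v)\setminus\operatorname{cl}\big((T_v\setminus J)\cup J'\big).$$
Whether $v$ is marked depends only on the coins of earlier workers. Consider the event that at least $a$ workers are marked and fewer than $j$ of the first $a$ are stopped. By Chernoff's bound, its probability is at most
$$\Pr[\operatorname{Bin}(a,\delta)<j]\le e^{-\delta a/8}\le e^{-6j\Lambda}.$$
By (3), with probability at least $1-e^{-3}$ this event occurs for no triple. Fix such an outcome.

Let $C\subseteq V\times\{i\}$ be a cocircuit with $|C\cap T|<j$. Put $J=C\cap T$ and $H=E\setminus C$. Build $J'$ by replaying the sweep, starting from $J'=\emptyset$. Just before $v$ is processed, add $b_v$ to $J'$ if it lies in $H\cap\operatorname{cl}(T_v)$ but not in $\operatorname{cl}((T_v\setminus J)\cup J')$. Since $\mathcal M$ is a direct sum, only elements of $V\times\{i\}$ are added.

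To bound $|J'|$, insert the elements of $T$ one at a time, including those of $Y$, and follow the quantity
$$q=r(T)-r\big((T\setminus J)\cup J'\big)$$
for the current sets $T$ and $J'$. It starts at zero and remains nonnegative, because $J'\subseteq\operatorname{cl}(T)$.

- Inserting an element outside $J$ into $T$ does not increase $q$, by submodularity.
- Inserting an element of $J$ increases $q$ by at most one.
- Each addition to $J'$ decreases $q$ by one.

Hence $|J'|\le|J|<j$.

Consider the final triple $(i,J,J')$ and a worker $v$ with $b_v\in\operatorname{cl}(T_v)$. If $b_v\in H$, then $v$ is not marked, by construction. If $b_v\in C$, then $v$ is marked, because $(T_v\setminus J)\cup J'\subseteq H$.

Every stopped marked worker therefore contributes an element to $C\cap T$. Fewer than $j$ of them exist, so fewer than $a$ workers are marked. Any other element $b_v$ of $C\cap B$ lies outside $\operatorname{cl}(T_v)$ and so belongs to $T$. Thus $|C\cap B|<a+j\le2a$. □

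It remains to release $j$ workers of $Q_C$ for every light cocircuit $C$.

### 4.3. Sub-plans

A small set of targets can be released by moving a small set of workers. These sets can be chosen in a nested way.

**Lemma 4.** *There is a polynomial-time computable map $A\mapsto P(A)$, from subsets of $Z$ to subsets of $R$, such that:*

*(a) $P(\emptyset)=\emptyset$ and $P(A)\cap Z=A$;*

*(b) if $A\subseteq A'$, then $P(A)\subseteq P(A')$ and $|P(A')\setminus P(A)|\le d\,|A'\setminus A|$;*

*(c) for $v\in P(A)$, the element $b_v$ is spanned by*
$$Y\cup\{b_u:u\in V(B)\setminus P(A)\}\cup\{e_u:u\in P(A)\setminus Z,\ u<v\}.$$

*Proof.* Let $F_v=(B\cap B')\cup\{e_u:u\in R',\ u<v\}$. By (2), $F_v$ spans $b_u$ for all $u\in R$ with $u\le v$.

Define $\bar P(A)\subseteq Z\cup R'$ by scanning the workers in decreasing order. A worker of $Z$ is included if it belongs to $A$. A worker $v\in R'$ is included if
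$$e_v\notin\operatorname{cl}\big(F_v\cup\{b_u:u\in R\setminus\bar P(A),\ u>v\}\big).\tag{4}$$
Set $P(A)=\bar P(A)\cap R$. Induction along the scan shows that $\bar P(\emptyset)=\emptyset$ and that $\bar P$ is monotone. This gives (a) and the inclusion in (b).

Let $B_A^-=B\setminus\{b_u:u\in P(A)\}$. The closure in (4) equals $\operatorname{cl}(F_v\cup B^-_A)$. So if we extend $B_A^-$ greedily by the elements $e_v$, $v\in R'$, in increasing order, we select exactly those with $v\in\bar P(A)$. The result is a base $B_A$. By (2), for every $\ell$,
$$B^-_A\cup\{e_u:u\in\bar P(A)\cap R',\ \lambda(u)<\ell\}\ \text{ spans }b_v\text{ whenever }v\in R,\ \lambda(v)\le\ell.\tag{5}$$
This proves (c).

Let $A\subseteq A'$ and $\Delta=\bar P(A')\setminus\bar P(A)$. We use subscripts to restrict levels. The base $B_{A'}$ arises from $B_A$ by replacing the elements $b_v$, $v\in\Delta\cap R$, with the elements $e_v$, $v\in\Delta\cap R'$. Hence $|\Delta\cap R|=|\Delta\cap R'|$. Applying (5) to $A'$ and contracting $B_A\cap B_{A'}$ gives
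$$|\Delta_{\le\ell}\cap R|\le|\Delta_{<\ell}\cap R'|.$$
Subtracting from the totals, and using $R\subseteq R'\cup Z$, we get
$$|\Delta_{\ge\ell}\cap R'|\le|\Delta_{>\ell}\cap R|\le|\Delta_{>\ell}\cap R'|+|\Delta_{>\ell}\cap Z|.$$
So $\Delta$ has at most $|\Delta\cap Z|=|A'\setminus A|$ workers on each of the $d$ levels. □

We compare the sweep with a simplified run. For $W\subseteq V(B)$ and $X\subseteq R$, build a sequence that starts with the elements of $Y$ and the elements $b_u$, $u\in W$. Then scan $v\in X$ in increasing order:

- append $b_v$;
- if the preceding terms span $b_v$, put $v$ into $\Gamma(W,X)$ and, if $v\notin Z$, append $e_v$.

Repeated terms are allowed.

**Lemma 5.**

*(a) $\Gamma(V(B)\setminus P(A),P(A))=P(A)$ for all $A\subseteq Z$.*

*(b) If $W'\subseteq W$ and $X'\subseteq X$, then $\Gamma(W',X')\subseteq\Gamma(W,X)$. Their difference contains at most $|W\setminus W'|+2|X\setminus X'|$ workers of $Z$.*

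*(c) Suppose that the sweep processes all of $W$ before $X$, processes $X$ in increasing order, and $X\cap S=\emptyset$. Then it releases every worker of $\Gamma(W,X)$.*

*Proof.* Part (a) follows by induction from Lemma 4(c). For (c), induction shows that when the sweep reaches $v\in X$, its current set spans all terms preceding $b_v$ in the sequence.

For (b), induction shows that the sequence of $(W',X')$ is a subsequence of that of $(W,X)$, which gives the inclusion. Let $D=\Gamma(W,X)\setminus\Gamma(W',X')$. The number of deleted terms is at most $|W\setminus W'|+|X\setminus X'|+|D\setminus Z|$.

Call a term *new* if its predecessors do not span it. A surviving new term remains new, and the total number of new terms, being a rank, cannot increase. So the number of terms that become new is at most the number deleted. These include $b_v$ for each $v\in D\cap X'$. Therefore
$$|D|\le|W\setminus W'|+2|X\setminus X'|+|D\setminus Z|,$$
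which is the claim. □

### 4.4. Proof of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Compute the plan. Run the sweep, processing $V(B)\setminus P(Z)$ first and then $P(Z)$ in increasing order. By Lemma 5, at most $2|S|$ targets are not released. Markov's inequality gives
$$\Pr[|S|>w/24]\le24\delta n/w\le1/20.$$
So with probability more than $1/2$, we have $|S|\le w/24$ and the conclusions of Lemmas 2 and 3 hold. Every light cocircuit then meets $T$ in at least $w/6-w/12\ge j$ elements. Every other cocircuit meets $T$ in at least $j$ elements by Lemma 3. □

*Proof of Corollary 1.* We treat (a) and (c) together.

For (a), let $k=k^*$ and $m'=1$, and take $x$ and $\varepsilon$ from Proposition 1.

For (c), let $k=\beta^*-1$, $m'=m$ and $x=1/m$. Every cocircuit has at least $k$ elements, so for $k\ge1$ this is a fractional $k/m$-cover. By submodular minimization, find the largest valid reserve $\varepsilon\ge1/(2N)$ that is a power of $1/2$. If there is none, then $k=0$ by Proposition 1, and any partition containing a roster is optimal.

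In both cases use $\delta=1/(480\sqrt n)$. If $k<4m'n^{3/4}$, the bound $\beta(T)\ge1$ suffices. Otherwise $\varepsilon\ge k/(2(n+k))$, and with $K=k/m'$,
$$\varepsilon K\ge\frac{\min(k,k^2/n)}{4m'}\ge\sqrt n,\qquad\delta\varepsilon K=\Omega\Big(\frac k{m'n^{3/4}}\Big).$$
Theorem 4, together with $\beta(T)\ge1$, gives $\beta(T)=\Omega\big(k/(m'n^{3/4}\log^2N)\big)$ with probability at least $1/2$.

For (b), we show that for every $\xi\in(0,1]$,
$$\varepsilon K\ge\xi N\quad\Longrightarrow\quad\beta^*=\Omega_\xi(N).\tag{6}$$
Take $\delta=\xi/480$, and choose $\kappa\in(0,1/e]$ with $5000\kappa\ln^2(e/\kappa)\le\xi^2/480$. Theorem 4 gives $\beta^*\ge\max(1,\lfloor\kappa N\rfloor)\ge\kappa N/2$. By Proposition 1, we may apply (6) with $\xi=\alpha^2$. □

## 5. The polylogarithmic bound

The proof of Theorem 4 controls only the total number of targets that are not released. They might all belong to one cocircuit, and this forces $\delta$ to be small. We now randomize the processing order so that every target has a fair chance.

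### 5.1. A concentration inequality

**Lemma 6.** *Let $\xi_1,\dots,\xi_s$ be independent and uniform on $(0,1]$. For $\theta_i\in[0,1]$ and $\gamma\in(0,1]$, put*
$$A=\{i:\xi_i\le\theta_i\},\qquad A^\pm=\{i:\xi_i\le(1\pm\gamma)\theta_i\}.$$
*Let $f$ be a function of two subsets of $\{1,\dots,s\}$, nondecreasing in the first and nonincreasing in the second. Suppose that changing one element of either argument changes $f$ by at most $L$. Then, for $t\ge0$,*
$$\Pr\big[f(A,A)\le\mathbb Ef(A^-,A^+)-t\big]\le e^{-\gamma t/L}.$$

*Proof.* Let $p>0$ be the probability of the event. Generate a set $A'$ with the law of $A$ conditioned on this event, as follows. Let $q_i$ be the conditional probability that $i\in A'$ given the earlier decisions, and include $i$ when $\xi_i\le q_i$.

Let $D_i$ be the relative entropy of Bernoulli$(q_i)$ with respect to Bernoulli$(\theta_i)$. The chain rule gives $\sum_i\mathbb ED_i=\ln(1/p)$. For $|\kappa|\le1$, the variational formula for relative entropy gives
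$$\kappa q_i\le D_i+\ln(1-\theta_i+\theta_ie^\kappa)\le D_i+\theta_i(\kappa+\kappa^2).$$
Taking $\kappa=\pm\gamma$ shows that $q_i$ is within $D_i/\gamma$ of the interval $[(1-\gamma)\theta_i,(1+\gamma)\theta_i]$. Hence
$$\mathbb E\big(|A^-\setminus A'|+|A'\setminus A^+|\big)\le\gamma^{-1}\ln(1/p).$$
On the other hand,
$$f(A',A')\ge f(A^-,A^+)-L\big(|A^-\setminus A'|+|A'\setminus A^+|\big).$$
Taking expectations yields $t\le L\gamma^{-1}\ln(1/p)$. □

### 5.2. Choice of the processing order

Set
$$\delta=\gamma=\frac1{16d},\qquad\eta=\frac1{64d},\qquad h=\lceil\ln N\rceil.$$

**Proposition 3.** *For every plan there is a random processing order, independent of $S$, with the following property. For every $Q'\subseteq Q$, the sweep releases at least $|Q'|/(2^8d(h+1))$ workers of $Q'$, except with probability at most*
$$\exp\Big(-\frac{|Q'|}{2^{13}d^3(h+1)}\Big).$$

*Proof.* Give each $v\in Z$ a height $t_v\in[0,h]$, to be chosen below. For $0\le l\le h+1$, put
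$$\theta_l(v)=\min\{1,\max\{0,t_v-l+1\}\},\qquad n_l=\sum_{v\in Z}\theta_l(v).$$
Let $A_l$ contain each $v\in Z$ with probability $\theta_l(v)$, all choices being independent. Since $\theta_{l+1}(v)>0$ implies $\theta_l(v)=1$, we have
$$Z=A_0\supseteq A_1\supseteq\dots\supseteq A_{h+1}=\emptyset.$$
Process $V(B)\setminus P(A_0)$ first. Then process the blocks $P(A_l)\setminus P(A_{l+1})$ for $l=0,\dots,h$, each in increasing order. By Lemma 5(c), the sweep releases every worker of
$$\Gamma_l=\Gamma\big(V(B)\setminus P(A_l),\ P(A_l)\setminus(P(A_{l+1})\cup S)\big).$$
Define $A_l^\pm$ and $S^+$ as in Lemma 6, and consider the pessimistic version
$$\Gamma^*_l=\Gamma\big(V(B)\setminus P(A^+_l),\ P(A^-_l)\setminus(P(A^+_{l+1})\cup S^+)\big).$$
Put $\pi_l(v)=\Pr[v\in\Gamma_l^*]$ and $\pi(v)=\sum_{l=0}^h\pi_l(v)$. These are continuous functions of the heights.

*Step 1: each block is good on average.* Compare $\Gamma^*_l$ with $\Gamma(V(B)\setminus P(A_l^-),P(A_l^-))$. Lemmas 4 and 5 give
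$$|\Gamma^*_l\cap Z|\ge|A^-_l|-d\,|A^+_l\setminus A^-_l|-2d\,|A^+_{l+1}|-2\,|P(A^-_l)\cap S^+|.$$
The set $S^+$ is independent of $A^-_l$, so taking expectations,
$$\sum_{v\in Z}\pi_l(v)\ge(1-\gamma-2\gamma d-4\delta d)\,n_l-4d\,n_{l+1}\ge\frac{n_l}2-4d\,n_{l+1}.\tag{7}$$

*Step 2: suitable heights make every target good.* Consider the continuous map of $[0,h]^Z$ to itself that replaces each $t_v$ with the point of $[0,h]$ nearest to $t_v+\eta-\pi(v)$. By Brouwer's theorem it has a fixed point, and we use these heights. They satisfy
$$t_v>0\ \Rightarrow\ \pi(v)\le\eta,\qquad t_v<h\ \Rightarrow\ \pi(v)\ge\eta.\tag{8}$$

Let $1\le l\le h$. A target in $\Gamma^*_l$ belongs to $A_l^-$, by Lemma 4(a). So $\pi_l(v)>0$ implies $t_v>l-1$, and then $\theta_{l-1}(v)=1$ and $\pi(v)\le\eta$. With (7), this gives
$$\frac{n_l}2-4d\,n_{l+1}\le\eta\,n_{l-1}.$$
Since $n_{h+1}=0$ and $16d\eta=1/4$, downward induction yields $n_l\le4\eta\,n_{l-1}$ for $l=h,\dots,1$. Hence
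$$n_h\le(16d)^{-h}N<1.$$
A target of height $h$ would contribute $1$ to $n_h$, so there is none. By (8), $\pi(v)\ge\eta$ for all $v\in Z$.

*Step 3: concentration.* Targets outside $Z$ are always released. So we may assume that $Z'=Q'\cap Z$ contains at least half of $Q'$. By Step 2, some $l$ satisfies
$$\mu:=\mathbb E|\Gamma_l^*\cap Z'|\ge\frac{\eta|Z'|}{h+1}.$$
Regard $|\Gamma^*_l\cap Z'|$ as a function of four arbitrary sets in place of $A_l^-$, $A_l^+$, $A_{l+1}^+$ and $S^+$. By Lemmas 4(b) and 5(b), it is nondecreasing in the first and nonincreasing in the other three. One element changes it by at most $2d$. Lemma 6 therefore gives
$$\Pr\big[|\Gamma_l\cap Z'|\le\mu/2\big]\le\exp\big(-\gamma\mu/(4d)\big).$$
Substituting $\gamma$, $\eta$ and $|Z'|\ge|Q'|/2$ proves the proposition. □

### 5.3. Proof of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $c_1$ be a sufficiently large absolute constant, and put
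$$j=\Big\lfloor\frac w{c_1d^4\ln^3N}\Big\rfloor.$$
Since $d=O(\varepsilon^{-1}\ln N)$ and $\beta^*\ge1$, it suffices to prove $\beta^*\ge j$ when $j\ge1$.

With $\delta=1/(16d)$, condition (1) holds. By Lemma 2, we can fix a plan with $|Q_C|>w/6$ for all light cocircuits $C$, and there are at most $\exp(4800\,jd\Lambda^2)$ of them.

Run the sweep in the order of Proposition 3, and apply that proposition to each such set $Q_C$. Both $\Lambda$ and $h+1$ are $O(\ln N)$. So for large $c_1$,
$$\frac{w/6}{2^8d(h+1)}\ge j\qquad\text{and}\qquad\frac{w/6}{2^{13}d^3(h+1)}\ge4800\,jd\Lambda^2+3.$$
With probability at least $1-e^{-3}$, every light cocircuit thus meets $T$ in at least $j$ elements. The order is independent of $S$, so Lemma 3 gives the same conclusion for all other cocircuits, with probability at least $1-e^{-3}$. Both events hold for some outcome, and then $\beta(T)\ge j$. □

*Proof of Corollary 2.* Take $m$ copies of the column matroid of a generator matrix. Its cocircuits are the minimal supports of nonzero codewords, and $\rho_i(X)$ is the dimension of the subcode supported in $X$. So the instance has reserve $\varepsilon$, and $x=1/m$ is a fractional $g/m$-cover. Apply Theorem 3 for the first claim, and (6) with $\xi=\alpha\varepsilon/m$ for the second. □

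## 6. Conclusion

We have extended the multiple blocker problem from bipartite matchings to arbitrary matroids and proved a fault-tolerant form of Edmonds' base packing theorem. With any fixed fraction of the workforce to spare, a polylogarithmic share of the fractional robustness can be achieved in all shifts at once. Without such a reserve, the gap can be polynomial, but it never exceeds $O(n^{3/4}\log^2N)$.

Three questions remain open. The worst-case exponent of the gap lies between $1/2$ and $3/4$. For a fixed reserve, the worst-case loss lies between $\log N$ and $\log^7N$. Finally, the heights in Proposition 3 are the only part of the rounding that we do not know how to compute efficiently. An algorithm for them would make Theorem 3 constructive, given a fractional cover.
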